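# Infinite-dimensional entanglement in graph coloring and zero-error communication

Claude

*Autonomous unpublished manuscript*

**Abstract** The fractional chromatic number is the optimum of a completely positive program. The entangled chromatic number has a related formulation over the completely positive semidefinite cone, which describes finite-dimensional entanglement. We show that the restriction to finite dimension can be exponentially costly. For arbitrarily large $m$ we construct graphs that need $e^{\Omega(m)}$ colors with any finite-dimensional shared state, but only $O(m^2)$ colors with an infinite-dimensional one. The upper bound comes from a protocol for the exact remote preparation of pure states, whose cost is governed by a semidefinite program. We also treat two communication tasks that admit several correct answers. With infinite-dimensional entanglement, the first is solved by sending 28 classical bits. With finite-dimensional entanglement it requires $\Omega(\sqrt b)$ qubits on $b$-bit inputs, even with interaction. The second is the exclusion game of Perry, Jain and Oppenheim. For suitable parameters its one-way cost drops from at least $(1-\varepsilon)b$ bits to a constant depending only on $\varepsilon$. All results concern zero error and worst-case cost.

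**Keywords** Completely positive semidefinite cone · Entangled chromatic number · Projective rank · Remote state preparation · Communication complexity

**Mathematics Subject Classification** 90C22 · 05C15 · 81P45 · 68Q11

## 1 Introduction

Dukanovic and Rendl [8] proved that a completely positive strengthening of the Lovász theta number equals the fractional chromatic number. Laurent and Piovesan [14] carried this approach over to the cone $\mathcal{CS}_+$ of completely positive semidefinite matrices. They obtained a bound $\Theta^{\mathcal{CS}_+}(G)$, and an exact conic formulation of the entangled chromatic number $\chi^*(G)$. The latter counts the messages needed for zero-error source coding when the two parties share a finite-dimensional state [3]. Roberson [22] raised the possibility that $\Theta^{\mathcal{CS}_+}(G)$ equals the projective rank $\xi_f(G)$ of [17]. This would be the quantum counterpart of the theorem in [8].

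Mghirbi and Douglas [19] recently found a graph on which a parameter $\Sigma$ of Duan and Winter [7] is below $240.201$, while $\xi_f$ is above $240.203$. As $\Theta^{\mathcal{CS}_+}\le\Sigma$, equality fails. We show that the gap can be exponential, and that it has an operational source. A small value of $\Sigma$, when witnessed by pure states, yields an actual coloring with few colors, provided that the shared state may have infinite dimension.

Dimension is known to matter in related settings. The set of finite-dimensional quantum correlations is not closed, and neither is $\mathcal{CS}_+$ [9,24]. Some correlations need infinite-dimensional states [6], and some games with infinitely many answers need unbounded entanglement [18]. Maximally entangled states do not always suffice to win a game with certainty [13,16], and [16] transfers such separations to one-shot channel coding. Our question is how much *communication* infinite dimension can save. We know of no earlier savings of the size shown in Table 1.

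**Table 1** Zero-error cost on inputs of $O(b)$ bits, for infinitely many $b$. The upper bounds use a single classical message

| Task | Infinite dimension | Any finite dimension |
|---|---|---|
| Source coding (Theorem 10) | $\log_2 b+O(1)$ bits | $\Omega(\sqrt b)$ bits, one-way |
| Promise equality (Corollary 11) | $\log_2 b+O(1)$ bits | $\Omega(\sqrt b)$ qubits, interactive |
| The task of Theorem 13 | 28 bits | $\Omega(\sqrt b)$ qubits, interactive |
| Exclusion game, suitable parameters (Theorem 15) | $O_\varepsilon(1)$ bits | at least $(1-\varepsilon)b$ bits, one-way |

All upper bounds follow from Theorem 4. For a family of pure states, let $\kappa$ be the least trace of a matrix that dominates each of them. Duan and Winter [7] showed that $\kappa$ gives the cost of preparing these states exactly with quantum no-signalling assistance. A smoothed version governs approximate preparation with entanglement [1]. We prove that entanglement alone allows exact preparation with $O(\kappa^2)$ messages, whatever the dimension of the states.

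The lower bounds count dimensions of subspaces. One of them also gives a linear lower bound on the unassisted zero-error quantum cost of the exclusion game. The best earlier bound we know is logarithmic [15].

## 2 Notation

Graphs are finite and simple, and $x\sim y$ denotes adjacency. We write $A\succeq B$ if $A-B$ is positive semidefinite. The all-ones matrix is $J$, and $x\circ y$ is the entrywise product of two vectors. The cone $\mathcal{CS}_+$ consists of the Gram matrices, for the trace inner product, of positive semidefinite matrices of any finite order. A *density operator* is a positive semidefinite operator of trace one on a separable Hilbert space.

In a *task*, Alice receives $x$, Bob receives $y$, and Bob produces an output $o$, each from a finite set. For every $y$ and $o$, a set $F(y,o)$ lists the inputs $x$ for which $o$ is forbidden. A protocol *solves* the task if forbidden outputs have probability zero. Its cost is the worst-case amount of communication.

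Shared entanglement is a state on a tensor product of two Hilbert spaces, and does not depend on the inputs. It is *finite-dimensional* if both spaces are, with no bound on their dimension. We may assume that it is pure, since a zero-error protocol still works on every pure component of a mixed state. In an *interactive* protocol the parties exchange qubits on a fixed schedule and apply local unitaries that depend on their inputs. At the end Bob measures.

Let $(V_x)_{x\in X}$ be subspaces of a finite-dimensional space $\mathcal E$. For $F\subseteq X$ we put $V(F):=\sum_{x\in F}V_x$. The *density* of the family is

$$\delta(V):=\frac1{|X|}\sum_{x\in X}\frac{\dim V_x}{\dim\mathcal E}.$$

We use Hoeffding's inequality in the following form: a sum of at most $N$ independent uniform signs is at least $a>0$ with probability at most $e^{-a^2/(2N)}$.

## 3 The entangled chromatic number and its conic relaxations

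For a cone $\mathcal K$ consider the program

$$\Theta^{\mathcal K}(G):=\inf\{t:\ Z\in\mathcal K,\ Z\succeq J,\ z_{xx}=t\ \ \forall x,\ z_{xy}=0\ \ \forall x\sim y\}. \tag{1}$$

As in [14], the superscript is the cone containing $Z$, whereas [8] uses its dual. The completely positive cone gives the fractional chromatic number [8].

The *projective rank* $\xi_f(G)$ is the infimum of $d/r$ over assignments of $r$-dimensional subspaces of $\mathbb C^d$ to the vertices, with orthogonal subspaces at adjacent vertices. We let $\Sigma(G)$ be the infimum of $\operatorname{tr}T$ over matrices $T$ and density matrices $\omega_x\preceq T$ such that $\omega_x\omega_y=0$ for $x\sim y$. In [7,19] this number is attached to the complement graph.

**Definition 1** An *entangled $t$-coloring* of $G$ consists of a density operator $\rho$ and operators $\rho_x^c\succeq0$, $c=1,\dots,t$, with

$$\sum_c\rho_x^c=\rho\quad\forall x,\qquad\qquad \rho_x^c\rho_y^c=0\quad\forall c,\ \forall x\sim y. \tag{2}$$

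The least possible $t$ is denoted by $\chi^*(G)$ if the Hilbert space must be finite-dimensional, and by $\chi^*_\infty(G)$ if it may be any separable space.

Here $\rho$ is Bob's part of a shared pure state. Every decomposition of $\rho$ as in (2) is produced by a measurement of Alice [12]. This remains true in infinite dimension. Indeed, $\rho_x^c=\rho^{1/2}E_x^c\rho^{1/2}$ for operators $E_x^c\succeq0$ that sum to the identity on the support of $\rho$, and Alice measures their transposes. Once Bob learns $c$, he can distinguish $x$ from its neighbors.

By [14] and [22, Theorem 4.3], $\chi^*(G)$ is the least $t$ for which the system

$$H\in\mathcal{CS}_+,\qquad \sum_{c,c'=1}^t h_{xc,yc'}=1\quad\forall x,y,\qquad h_{xc,yc}=0\quad\forall c,\ \forall x\sim y \tag{3}$$

is feasible. Let $\chi^*_{\rm cl}(G)$ be the least such $t$ when $\mathcal{CS}_+$ is replaced by its closure.

**Proposition 2** *Every graph satisfies $\xi_f(G)\le\chi^*(G)$, $\chi^*_{\rm cl}(G)\le\chi^*_\infty(G)$ and $\Theta^{\mathcal{CS}_+}(G)\le\Sigma(G)$.*

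*Proof* Suppose that $\rho$ in (2) has finite rank $r$. The subspaces $\bigoplus_c\operatorname{ran}\rho_x^c$ of $(\operatorname{ran}\rho)^t$ have dimension at least $r$, and are orthogonal at adjacent vertices. Hence $\xi_f(G)\le t$.

For any solution of (2), the Gram matrix of the operators $\rho_x^c/\sqrt{\operatorname{tr}\rho^2}$ satisfies the equations in (3). It is the limit of the Gram matrices of their finite-dimensional compressions. This gives the second inequality.

Finally, take $\omega_x\preceq T$ as in the definition of $\Sigma$. Put $K:=\operatorname{tr}T$ and $S:=(T/K)^{1/2}$. The square root is operator monotone, so $a_x:=\operatorname{tr}(\omega_x^{1/2}S)\ge K^{-1/2}$. The Gram matrix $Z$ of the matrices $\omega_x^{1/2}/a_x$ vanishes on edges and has diagonal entries at most $K$. Moreover, $Z-J$ is the Gram matrix of the matrices $\omega_x^{1/2}/a_x-S$. Adding a nonnegative diagonal matrix makes $Z$ feasible for (1) with $t=K$. □

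## 4 Exact state preparation

For a finite family of unit vectors $\psi_x\in\mathbb C^d$ we define

$$\kappa:=\min\{\operatorname{tr}T:\ T\succeq\psi_x\psi_x^*\ \ \forall x\}. \tag{4}$$

If $T$ is positive definite, the constraint is equivalent to $\psi_x^*T^{-1}\psi_x\le1$.

**Lemma 3** *Let $\mathbb C^d=\bigoplus_i\mathbb C^{d_i}$, and suppose that the $i$th block of every $\psi_x$ has norm at most $a_i$, where $a_i>0$. Then $\sqrt\kappa\le\gamma:=\sum_ia_i\sqrt{d_i}$.*

*Proof* The matrix $T:=\gamma\bigoplus_ia_id_i^{-1/2}I_{d_i}$ has trace $\gamma^2$ and satisfies $\psi_x^*T^{-1}\psi_x\le1$. □

We say that the family can be *prepared with $t$ messages* if there are a density operator $\rho$ on a space $\mathcal H$, isometries $W_c:\mathbb C^d\otimes\mathcal H_c\to\mathcal H$ and trace class operators $\sigma_x^c\succeq0$ on $\mathcal H_c$ such that

$$\sum_{c=1}^tW_c(\psi_x\psi_x^*\otimes\sigma_x^c)W_c^*=\rho\qquad\forall x. \tag{5}$$

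Alice, who knows $x$, produces this decomposition by a measurement and sends the outcome $c$. Bob inverts $W_c$ and discards $\mathcal H_c$. For every outcome he is left with exactly $\psi_x$.

**Theorem 4** *For every integer $D>2\kappa$, the family can be prepared with $4D^2$ messages on a separable space $\mathcal H$. It cannot be prepared with fewer than $\kappa$ messages.*

The $D$ most important coordinates will be treated as in teleportation [2]. The remaining coordinates leave a residue that depends on $x$. We move this residue to the next level of an infinite ladder, and compensate for it there. The levels are paired in two alternating ways, as in [6].

*Proof* Suppose that (5) holds. Then $W_c^*\rho W_c\succeq\psi_x\psi_x^*\otimes\sigma_x^c$ and $\sum_c\operatorname{tr}\sigma_x^c=1$. So $\sum_c\operatorname{tr}_{\mathcal H_c}(W_c^*\rho W_c)$ is feasible for (4) and has trace at most $t$. This proves the second claim.

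For the first claim, pad the vectors with zeros so that $d=D(p+1)$ with $p\ge1$. Choose a positive definite feasible $T$ with $\operatorname{tr}T<D/2$. We may assume that it is diagonal, with entries $\lambda_1\ge\lambda_2\ge\cdots$. Cut the coordinates into consecutive groups of size $D$, numbered $0,\dots,p$. This identifies $\mathbb C^d$ with $\mathbb C^D\oplus(\mathbb C^D\otimes\mathbb C^p)$, where group $g\ge1$ corresponds to $\mathbb C^D\otimes e_g$. Put

$$A:=2\operatorname{Diag}(\lambda_{D+1},\lambda_{2D+1},\dots,\lambda_{pD+1}).$$

Each $\lambda_{gD+1}$ is at most the mean of group $g-1$. Therefore $\operatorname{tr}A\le2\operatorname{tr}T/D<1$.

Let $\mathcal F_j:=(\mathbb C^p)^{\otimes j}$ for $j\ge0$, and define

$$\mathcal H:=\mathbb C^D\otimes\bigoplus_{j\ge0}\mathcal F_j,\qquad \rho:=\frac{1-\operatorname{tr}A}{D}\,I_D\otimes\bigoplus_{j\ge0}A^{\otimes j}. \tag{6}$$

This is a density operator.

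A message is a triple $c=(U,\eta,\pi)$. Here $U$ is one of the $D^2$ Weyl (shift and phase) unitaries on $\mathbb C^D$, $\eta=\pm1$, and $\pi\in\{0,1\}$. Let $\mathcal H_c$ be the direct sum of the $\mathcal F_j$ with $j\equiv\pi\pmod2$. For $h\in\mathcal F_j\subseteq\mathcal H_c$ put

$$W_c\big((\phi\oplus v)\otimes h\big):=(U\otimes I)(\phi\otimes h+\eta\,v\otimes h),$$

where $v\otimes h$ is read as a vector in $\mathbb C^D\otimes\mathcal F_{j+1}$. The two terms lie in levels of opposite parity, so $W_c$ is an isometry.

Now fix $x$ and write $\psi_x=\phi\oplus v$. Let $\operatorname{tr}_1$ denote the partial trace over $\mathbb C^D$. From $\psi_x^*T^{-1}\psi_x\le1$ we get $\|(I\otimes A^{-1/2})v\|^2\le1/2$, and hence $\operatorname{tr}_1(vv^*)\preceq A/2$. Taking traces shows that $\|\phi\|^2\ge1/2$. Thus

$$B:=\|\phi\|^{-2}\operatorname{tr}_1(vv^*)\preceq A.$$

Define operators $S_j$ on $\mathcal F_j$ by

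$$S_0:=1,\qquad S_j:=A^{\otimes j}-B\otimes S_{j-1}. \tag{7}$$

Induction gives $0\preceq S_j\preceq A^{\otimes j}$. So the operators

$$\sigma_x^c:=\frac{1-\operatorname{tr}A}{2D^2\|\phi\|^2}\bigoplus_{j\equiv\pi}S_j$$

are positive semidefinite and of trace class.

To verify (5), consider $W_c(\psi_x\psi_x^*\otimes S_j)W_c^*$ with $\pi\equiv j$. Averaging over $\eta$ removes the blocks between levels $j$ and $j+1$. Averaging over $U$ maps any operator $Y$ to $D^{-1}I_D\otimes\operatorname{tr}_1Y$. The mean over the $2D^2$ pairs $(U,\eta)$ is therefore

$$\frac{\|\phi\|^2}{D}\,I_D\otimes\big(S_j\oplus(B\otimes S_j)\big),$$

supported on levels $j$ and $j+1$. Sum over $j$. Level $0$ receives $S_0$, and level $j\ge1$ receives $S_j+B\otimes S_{j-1}=A^{\otimes j}$. With the normalization of $\sigma_x^c$, the result is the operator $\rho$ in (6). □

*Remark 5* The levels beyond $j$ in (6) have total weight $(\operatorname{tr}A)^{j+1}$, and the shared state has finite entanglement entropy. Truncation gives finite-dimensional protocols with the same messages and arbitrarily small error. The separations below are thus specific to error exactly zero.

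## 5 Finite-dimensional entanglement

We now turn finite-dimensional protocols into dense families of subspaces.

**Lemma 6** *Suppose that a task is solved with finite-dimensional entanglement and one classical message from Alice, taking $t$ values. Then there is a family $(V_x)$ with $\delta(V)\ge1/t$ and*

$$\bigcap_oV(F(y,o))=0\qquad\forall y. \tag{8}$$

*The same holds if the task is solved by one quantum message of dimension $t$, without entanglement.*

*Proof* Let $\rho_x^c$ be Bob's unnormalized state when the message is $c$. Then $\rho:=\sum_c\rho_x^c$ does not depend on $x$. Put $\mathcal E:=(\operatorname{ran}\rho)^t$ and $V_x:=\bigoplus_c\operatorname{ran}\rho_x^c$, so that $\dim V_x\ge\dim\mathcal E/t$. In the second model, let $\mathcal E:=\mathbb C^t$ and let $V_x$ be the support of the message.

In both cases Bob's measurement gives operators $\Pi_{y,o}\succeq0$ on $\mathcal E$ with $\sum_o\Pi_{y,o}=I$. As there is no error, $\Pi_{y,o}$ annihilates $V(F(y,o))$. A vector in the intersection (8) is therefore annihilated by $I$. □

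The next lemma adapts the usual rank argument for quantum protocols, see [4].

**Lemma 7** *Suppose that a task is solved by an interactive protocol with $q$ qubits of communication and finite-dimensional entanglement. Then there is a family $(V_x)$ with $\delta(V)=16^{-q}$ and*

$$V_x\cap\bigcap_oV(F(y,o))=0\qquad\forall x,y. \tag{9}$$

*Proof* Sending a qubit can be modeled by swapping a qubit of Alice with a qubit of Bob. The swap is a sum of four product operators. So the unitary of the whole protocol is a sum of $4^q$ product operators, whose first factors depend only on $x$ and second factors only on $y$. Conjugating Bob's final projections by this unitary gives projections

$$E_{xy}^o=\sum_{l=1}^{16^q}A_l(x)\otimes B_l(y,o),\qquad\sum_oE_{xy}^o=I.$$

If $x\in F(y,o)$, then $E_{xy}^o$ annihilates the initial state.

Let $\Psi$ be the coefficient matrix of the initial state, and $r$ its rank. Applying $A\otimes B$ turns $\Psi$ into $A\Psi B^T$. Factor $\Psi=\Psi_1\Psi_2$ through $\mathbb C^r$. Choose a left inverse $\Psi_1^+$ of $\Psi_1$ and a right inverse $\Psi_2^+$ of $\Psi_2$. Let $P_x$ be the block row with blocks $\Psi_1^+A_l(x)\Psi_1$, and let $Q_{y,o}$ be the block column with blocks $\Psi_2B_l(y,o)^T\Psi_2^+$. Then

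$$P_xQ_{y,o}=0\quad\text{if }x\in F(y,o),\qquad\qquad\sum_oP_xQ_{y,o}=I_r.$$

So the row space $V_x$ of $P_x$ has dimension $r$, in a space of dimension $16^qr$. If a vector $\zeta P_x$ lies in every $V(F(y,o))$, then $\zeta=\sum_o\zeta P_xQ_{y,o}=0$. □

## 6 Vectors on many scales

To use (9), we must show that most of each subspace $V_x$ is spanned by certain other subspaces. The basic step is the following.

**Lemma 8** *Let $V_1,\dots,V_k\subseteq\mathcal E$ and $R_i:=V_i\cap\sum_{j\ne i}V_j$. Then $\delta(R)\ge\delta(V)-1/k$.*

*Proof* We have $\dim V_i-\dim R_i\le\dim\sum_{j\le i}V_j-\dim\sum_{j<i}V_j$. The right-hand sides add up to at most $\dim\mathcal E$. □

In Sects. 6–8, $m$ is a sufficiently large power of 4, and $k:=\lfloor e^{m/100}\rfloor$. There is a set $C\subseteq\{\pm1\}^m$ of size $k$ whose pairwise inner products are at most $m/5$ in absolute value. Indeed, $k$ random vectors fail with probability at most $\binom k2\cdot2e^{-m/50}<1$.

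For $\ell=0,\dots,3m-1$ let $w_\ell:=2^{\lfloor\ell/3\rfloor}$ and

$$X_\ell:=\begin{cases}\sqrt{w_\ell}\,\{e_1,\dots,e_k\}\subseteq\mathbb R^k&\text{if }w_\ell<m,\\ \sqrt{w_\ell/m}\;C\subseteq\mathbb R^m&\text{if }w_\ell\ge m.\end{cases}$$

The $k$ vectors of $X_\ell$ have squared norm $w_\ell$. Inner products of distinct vectors are integers of absolute value at most $w_\ell/5$.

Let $X:=X_0\times\dots\times X_{3m-1}$, regarded as a set of concatenated vectors. They all have squared norm $L:=3(2^m-1)$. The blocks of exponential dimension carry very little of this norm. If $d_\ell$ is the dimension of block $\ell$, then

$$\sum_\ell\sqrt{w_\ell d_\ell}\le\frac{3\sqrt{m2^m}}{\sqrt2-1}+3\sqrt{mk}\,\log_2m\le7.5\sqrt{m2^m}. \tag{10}$$

The following lemma widens an interval of inner products by taking sums and intersections. It is modeled on the use of unions and intersections by Frankl and Rödl [10].

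**Lemma 9** *For every family $(V_u)_{u\in X}$ there are subspaces $R_u\subseteq V_u$ with $\delta(R)\ge\delta(V)-3m/k$ such that*

$$R_u\subseteq V(\{u'\in X:\langle u,u'\rangle=a\}) \tag{11}$$

*for every $u$ and every integer $a\in[2^m,2^{m+1}]$.*

*Proof* Let $L_\ell:=w_0+\dots+w_{\ell-1}$ and $I_\ell:=\mathbb Z\cap[L_\ell/5,L_\ell]$. We prove by induction the analogous statement for $X_0\times\dots\times X_{\ell-1}$, with loss $\ell/k$ and for all $a\in I_\ell$. The case $\ell=0$ is trivial, and the case $\ell=3m$ implies the lemma.

For the induction step, write the indices as $(u,f)$ with $f\in X_\ell$. Apply the hypothesis for each fixed $f$ to obtain subspaces $R_{u,f}$, and put

$$R'_{u,f}:=R_{u,f}\cap\sum_{f'\ne f}R_{u,f'}.$$

By Lemma 8 this loses at most $1/k$ in density. Let $a\in I_{\ell+1}$. If $a-w_\ell\ge L_\ell/5$, then $a-w_\ell\in I_\ell$, and $R_{u,f}$ already lies in the required span.

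Otherwise $a<w_\ell+L_\ell/5$. Let $f'\ne f$ and $a':=a-\langle f,f'\rangle$. We check that $a'\in I_\ell$. First, $a'\ge L_{\ell+1}/5-w_\ell/5=L_\ell/5$. If $w_\ell=1$, then $a'=a<1+L_\ell$, so $a'\le L_\ell$. If $w_\ell\ge2$, then $L_\ell\ge3(w_\ell-1)\ge3w_\ell/2$, so

$$a'<\tfrac65w_\ell+\tfrac15L_\ell\le L_\ell.$$

Hence $R_{u,f'}$ lies in the span of the $V_{u',f'}$ with $\langle u,u'\rangle=a'$. All these vectors $(u',f')$ have inner product $a$ with $(u,f)$. This holds for every $f'\ne f$, so $R'_{u,f}$ lies in the required span. □

## 7 Graph coloring

Let $G_m$ have vertex set $X\times\{\pm1\}^m$. To the vertex $(u,y)$ we attach the vector

$$u\oplus\sqrt{2^{m+1}/m}\;y. \tag{12}$$

Two vertices are adjacent if their vectors are orthogonal. The number of vertices is $k^{3m}2^m\le2^{m^2}$.

**Theorem 10** *For every sufficiently large $m$ that is a power of 4,*

$$\chi^*_{\rm cl}(G_m)\le\chi^*_\infty(G_m)\le2^{12}m^2\qquad\text{and}\qquad\Theta^{\mathcal{CS}_+}(G_m)\le\Sigma(G_m)\le16m,$$

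*whereas $\chi^*(G_m)\ge\xi_f(G_m)\ge e^{m/101}$.*

*Proof* The vectors (12) have squared norm $5\cdot2^m-3$. After normalizing them, Lemma 3 and (10) give

$$\kappa\le\frac{(7.5+\sqrt2)^2\,m2^m}{5\cdot2^m-3}<16m.$$

In particular $\Sigma(G_m)\le16m$. Apply Theorem 4 with $D=32m$. The summands of (5) satisfy (2), because the vectors of adjacent vertices are orthogonal. The upper bounds now follow from Proposition 2.

For the lower bound we prove a stronger statement. Suppose that a family of subspaces, indexed by the vertices, satisfies

$$V_v\cap\sum_{v'\sim v}V_{v'}=0\qquad\forall v. \tag{13}$$

This is the subspace condition behind the fractional Haemers bound, see [5]. We claim that $\delta(V)\le e^{-m/101}$. Orthogonality at adjacent vertices implies (13), so the claim and Proposition 2 finish the proof.

Apply Lemma 9 for each fixed $y$ to obtain subspaces $R_{u,y}$. Suppose that the Hamming distance $d(y,y')$ exceeds $3m/4$. Then $a:=-2^{m+1}\langle y,y'\rangle/m$ is an integer in $[2^m,2^{m+1}]$. By (11), $R_{u,y'}$ lies in the span of the subspaces at the neighbors of $(u,y)$.

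Fix $u$. By (13), for each $y$ there is a linear map $p_y:\mathcal E\to R_{u,y}$ that is the identity on $R_{u,y}$ and annihilates all $R_{u,y'}$ with $d(y,y')>3m/4$. We now follow the polynomial approach to Kleitman's diameter theorem, compare [11]. Let $Y$ be one of the two parity classes of the cube, and define

$$M_{yy'}:=\prod_{j=1}^{3m/8}\big(2j-d(y,y')\big),\qquad y,y'\in Y.$$

Each row is a polynomial of degree at most $3m/8$ in $y'$. Therefore

$$\operatorname{rank}M\le\sum_{j\le3m/8}\binom mj\le2^me^{-m/32}.$$

Consider the operator on $\bigoplus_{y\in Y}R_{u,y}$ with blocks $M_{yy'}\,p_y|_{R_{u,y'}}$. Its diagonal blocks are nonzero multiples of the identity. Its other blocks vanish, through $M_{yy'}$ if $d(y,y')\le3m/4$ and through $p_y$ otherwise. So it is invertible. It also factors through $M\otimes I_{\mathcal E}$, whence

$$\sum_{y\in Y}\dim R_{u,y}\le2^me^{-m/32}\dim\mathcal E.$$

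Adding the two classes and averaging over $u$ gives $\delta(R)\le2e^{-m/32}$. Thus $\delta(V)\le2e^{-m/32}+3m/k\le e^{-m/101}$. □

In particular, taking the closure of the cone in (3) can lower the optimum from $e^{\Omega(m)}$ to $O(m^2)$.

In the *promise equality problem* of a graph, Alice and Bob receive vertices that are either equal or adjacent. Bob must decide which case holds.

**Corollary 11** *For $m$ as in Theorem 10, the promise equality problem of $G_m$ is solved with infinite-dimensional entanglement and one message of $2\log_2m+12$ bits. With finite-dimensional entanglement, every interactive protocol that solves it exchanges at least $m/300$ qubits.*

*Proof* Alice prepares her normalized vector (12) for Bob, who measures the projection onto his own vector. Conversely, for this task condition (9) with $x=y$ is exactly (13). So $16^{-q}\le e^{-m/101}$. □

*Remark 12* The growth of $\xi_f(G_m)$ in terms of $\kappa$ is best possible, up to the constant in the exponent. Given unit vectors that are orthogonal at adjacent vertices, project them onto the top $\lceil8\kappa\rceil$ eigenvectors of an optimal $T$ in (4). Each vector moves by at most $1/\sqrt8$, so adjacent vertices remain at distance at least $1/\sqrt2$. Covering the unit ball by sets of diameter $1/2$ gives an ordinary coloring with $e^{O(\kappa)}$ colors.

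## 8 A constant number of bits

If several outputs may be correct, the logarithmic cost in Corollary 11 can be reduced to a constant. Put

$$N:=m^2-1,\qquad\mu:=m^2/4,\qquad\beta:=m^{3/2}.$$

Let $(1,h_0),\dots,(1,h_N)$ be the rows of the Sylvester Hadamard matrix of order $m^2$. Each $h_i\in\{\pm1\}^N$ has at least $(N-1)/2$ entries equal to 1.

In the task $\mathcal T_m$, Alice receives $(u,x)$ and Bob receives $(v,y)$, both from $X\times\{\pm1\}^N$. These inputs have at most $2m^2$ bits. Bob outputs either a symbol $\bot$ or a pair $(i,\eta)$ with $0\le i\le N$ and $\eta=\pm1$. The output $\bot$ is forbidden if $u=v$. The output $(i,\eta)$ is forbidden if

$$\langle x,y\circ h_i\rangle+\eta\,\beta2^{-m}\langle u,v\rangle=\mu. \tag{14}$$

**Theorem 13** *Let $m$ be a sufficiently large power of 4. The task $\mathcal T_m$ is solved with infinite-dimensional entanglement and one message of 28 classical bits. With finite-dimensional entanglement, every interactive protocol that solves it exchanges at least $m/300$ qubits.*

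*Proof* Alice prepares the normalization of

$$\psi:=(-\mu)\oplus x\oplus\beta2^{-m}\sqrt L\,u.$$

We have $\|\psi\|\ge\mu$, so Lemma 3 and (10) give

$$\sqrt\kappa\le\big(\mu+N+7.5\sqrt3\,\beta\sqrt m\big)/\mu\le57.$$

Theorem 4 applies with $D=2^{13}$, which gives $2^{28}$ messages.

Bob forms the vectors $\phi_{i,\eta}:=1\oplus(y\circ h_i)\oplus\eta v/\sqrt L$. The operators $\phi_{i,\eta}\phi_{i,\eta}^T/(2m^2)$ add up to the projection $I_{N+1}\oplus vv^T/L$. He completes them to a measurement by assigning the complementary projection to $\bot$. That projection annihilates $\psi$ if $u=v$. Moreover, (14) says precisely that $\langle\phi_{i,\eta},\psi\rangle=0$. So no forbidden output occurs.

For the lower bound, take the family $(V_{u,x})$ from Lemma 7. Apply Lemma 9 for each fixed $x$ to obtain subspaces $R_{u,x}$. Fix an output $(i,\eta)$, and let $\mu':=\mu-\frac32\eta\beta$. This is an integer between $0$ and $(N-1)/2$. Define

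$$R^{i,\eta}_{v,y}:=R_{v,y}\cap\sum_{x:\ |\langle x,y\circ h_i\rangle-\mu'|\le\beta/2}R_{v,x}. \tag{15}$$

For each $x$ in this sum, $\eta(\mu-\langle x,y\circ h_i\rangle)$ is an integer in $[\beta,2\beta]$. Multiplying it by $2^m/\beta$ gives an integer $a\in[2^m,2^{m+1}]$. Every $u$ with $\langle u,v\rangle=a$ satisfies (14). By (11),

$$R^{i,\eta}_{v,y}\subseteq V\big(F((v,y),(i,\eta))\big). \tag{16}$$

Next we bound the density lost in (15). Select $\mu'$ coordinates on which $h_i$ equals 1. Choose $z_1,\dots,z_k\in\{\pm1\}^N$ equal to 1 on these coordinates, and independent and uniform elsewhere. With probability at least $1-k^2e^{-m/8}>0$,

$$|\langle z_l,z_j\circ h_i\rangle-\mu'|\le\beta/2\qquad\text{for all }l\ne j.$$

Fix such a choice. These inequalities persist when all $z_j$ are multiplied entrywise by the same $g\in\{\pm1\}^N$. Apply Lemma 8 to $R_{v,g\circ z_1},\dots,R_{v,g\circ z_k}$, and average over $g$ and $v$. This gives $\delta(R^{i,\eta})\ge\delta(R)-1/k$.

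There are $2m^2$ pairs $(i,\eta)$. So the subspaces $\bigcap_{i,\eta}R^{i,\eta}_{v,y}$ have density at least $16^{-q}-(3m+2m^2)/k$. Each of them lies in $V_{v,y}\subseteq V(F((v,y),\bot))$. By (16) and (9), they are all zero. Hence

$$16^{-q}\le(3m+2m^2)/k\le e^{-m/101}.\qquad\square$$

## 9 Example: the exclusion game

In the exclusion game of Perry, Jain and Oppenheim [20], Alice receives $x\in\{\pm1\}^b$ and Bob receives a set $Y$ of $m$ coordinates. Bob must name a string $z\in\{\pm1\}^Y$ different from $x|_Y$. Only Alice may send a message.

It is shown in [20] that, for $m$ proportional to $b$, entanglement and a constant number of bits suffice if Alice may abort with a fixed positive probability. We show that for $m=b/s$, $s\ge3$, infinite dimension removes the need to abort, and that no finite dimension does. The lower bound rests on a subspace version of the Sauer–Shelah lemma [23].

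A family $(V_x)_{x\in\{\pm1\}^b}$ *shatters* $Y$ if

$$\bigcap_{z\in\{\pm1\}^Y}V(\{x:x|_Y=z\})\ne0.$$

**Lemma 14** *If the family shatters no set of size $m$, then $\sum_x\dim V_x\le\dim\mathcal E\cdot\sum_{j<m}\binom bj$.*

*Proof* If $m=0$, all subspaces are zero. If $b=0$ and $m\ge1$, the bound is trivial. Otherwise put, for $x\in\{\pm1\}^{b-1}$,

$$V'_x:=V_{(x,1)}+V_{(x,-1)},\qquad V''_x:=V_{(x,1)}\cap V_{(x,-1)}.$$

If $V'$ shatters $Y$, so does $V$. If $V''$ shatters $Y$, then $V$ shatters $Y\cup\{b\}$. So induction on $b$ applies to $V'$ with parameter $m$, and to $V''$ with parameter $m-1$. Since $\dim V'_x+\dim V''_x=\dim V_{(x,1)}+\dim V_{(x,-1)}$, Pascal's rule completes the proof. □

**Theorem 15** *Let $b=sm$ with an integer $s\ge3$, and let $H_2$ be the binary entropy function.*

(a) *With infinite-dimensional entanglement, the exclusion game is solved by one message of $4s+4$ classical bits.*

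(b) *With finite-dimensional entanglement, every one-way protocol that solves it sends at least $(1-H_2(1/s))\,b$ classical bits. Without entanglement, a quantum message needs at least that many qubits.*

*Proof* (a) We use the states and the measurement of [20], which go back to Pusey, Barrett and Rudolph [21]. Let $\tau:=2^{1/m}-1$ and

$$\psi_x:=(1+\tau^2)^{-b/2}\bigotimes_{i=1}^b(1,\tau x_i).$$

Lemma 3, with one-dimensional blocks, gives $\sqrt\kappa<(1+\tau)^b=2^s$. So Theorem 4 applies with $D=2^{2s+1}$, and Alice prepares $\psi_x$ with $2^{4s+4}$ messages.

Bob keeps the qubits in $Y$, whose standard basis is indexed by the subsets $S\subseteq Y$. He measures in the orthonormal basis

$$\zeta_z:=2^{-m/2}\Big(e_\emptyset-\sum_{S\ne\emptyset}\Big(\prod_{i\in S}z_i\Big)e_S\Big),\qquad z\in\{\pm1\}^Y,$$

and outputs $z$. The amplitude of $z=x|_Y$ is proportional to $2-(1+\tau)^m=0$.

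(b) Condition (8) says that the family of Lemma 6 shatters no set of size $m$. By Lemma 14,

$$\frac1t\le2^{-b}\sum_{j<m}\binom bj\le2^{-(1-H_2(1/s))b}.\qquad\square$$

As $H_2(1/s)\to0$ for $s\to\infty$, we can fix $s$ so that finite-dimensional entanglement saves at most an $\varepsilon$ fraction of the cost of sending $x$ itself. For the same $s$, infinite-dimensional entanglement makes the cost independent of $b$.

Our protocol applies to pure states. We leave open whether $\chi^*_\infty(G)$ is bounded by a polynomial in $\Sigma(G)$ for all graphs, and whether $\chi^*(G)$ is bounded by any function of $\chi^*_\infty(G)$.
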